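\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Quantum score matching without a degree bound,\\
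with applications to learning long-range thermal states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum score matching learns the $m$ coefficients of a local Hamiltonian
from $\cO(\beta^{-2}\varepsilon^{-2}\log(m/\delta))$ copies of its Gibbs
state, which is optimal. This theorem of Dong and Leng requires high
temperature and bounded interaction degree. We remove the degree bound. If
the total interaction strength at each qubit is at most $g$, the same number
of copies suffices whenever $\beta g$ is below a constant. The threshold and
the prefactor depend only on the locality, the measurements are nonadaptive
and single-qubit, and the running time is polynomial.

On $d$-dimensional lattices we also remove the temperature restriction. For
power-law interactions with any exponent $\alpha>d$, and at any fixed
temperature, we match the lower bound up to one factor
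$\log\min\{m,1/\varepsilon\}$. This second result bounds only the number of
copies. Both rates apply to every term that is not a tensor factor of another
term. For the remaining terms the error grows with the number of terms that
contain them, and some such growth is unavoidable.
\end{abstract}

\tableofcontents

\section{Introduction}

Score matching fits a model through logarithmic derivatives, in which the
partition function cancels~\cite{Hyv05}. Dong and Leng~\cite{DL26} and
Shukla, Jayakumar and Lokhov~\cite{SJL26} recently extended it to density
operators. The main theorem of Ref.~\cite{DL26} (Theorems~3 and~11 there)
concerns a $k$-local Hamiltonian $H(\theta^*)=\sum_{j=1}^m\theta_j^*P_j$ with
$|\theta^*_j|\le1$, each of whose terms overlaps at most $D$ others. For
fixed $k,D$ and $\beta<\beta_0(k,D)$, it recovers every coefficient to error
$\varepsilon$, with failure probability $\delta$, from
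\begin{equation}\label{eq:rate}
N_{\rm copy}=\cO\Bigl(\frac{1}{\beta^2\varepsilon^2}\log\frac{2m}{\delta}\Bigr)
\end{equation}
copies of the Gibbs state.

Many systems have no bounded degree, however. In trapped-ion chains, Rydberg
arrays and mean-field magnets, every pair of spins interacts. The natural
assumption for such systems is a bound on the total interaction strength at a
site, called the \emph{width}. Discarding weak couplings leaves a degree that
grows as a power of $1/\varepsilon$, so truncation does not preserve
\eqref{eq:rate}. Even for classical models of bounded width, the standard
guarantees scale as $\varepsilon^{-4}$~\cite{KM17,VML20}.

Existing quantum results have mainly relaxed the other hypotheses. After the
polynomial bound of Ref.~\cite{AAKS21}, Haah, Kothari and Tang~\cite{HKT24}
first obtained \eqref{eq:rate} at high temperature, and Lewis, Tang and
Wright~\cite{LTW26} extended it to unknown interaction graphs. At any fixed
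temperature, learning takes polynomial time~\cite{BLMT24}. The rate
\eqref{eq:rate} is then attained up to logarithms on finite-range
lattices~\cite{CAN25,Ber26,Yan26}, and exactly on finite-range
chains~\cite{Chain26}. All of these guarantees assume bounded degree. For the
dense SYK model, the all-temperature bound of Ref.~\cite{AACH26} is polynomial
in the system size. Chen, Anshu and Nguyen~\cite[Section I.C]{CAN25} ask
whether near-optimal learning extends to power-law interactions.

In this paper, we prove \eqref{eq:rate} at high temperature under a width
bound alone, and we treat all summable power laws at every temperature. We
know of no earlier bound that is quadratic in $1/\varepsilon$ and
polylogarithmic in $m$ for these classes of noncommuting Hamiltonians. The
idea is to stop adding up the absolute errors of the coefficients at a site.
We track thermal averages of the local error instead. These can be small even
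when the sum of absolute errors is not.

\subsection{Summary of main theoretical results}

Say that $P_i$ \emph{extends} $P_j$ if $P_i=P_j\otimes P$ for a nonidentity
Pauli string $P$, and let $\nu_j$ count the terms that extend $P_j$. Every
term of weight $k$ has $\nu_j=0$. So does every term of an all-to-all
transverse-field Ising model, or of a Heisenberg model without fields.

\begin{theorem}[Degree-free high-temperature learning, informal]\label{thm:intro-high}
Let $H(\theta^*)$ be $k$-local with width at most $g$, and let
$\beta g\le c_k$. A polynomial-time algorithm with nonadaptive single-qubit
measurements uses the number of copies \eqref{eq:rate}, with a prefactor
depending only on $k$. With probability at least $1-\delta$, it returns
$\widehat\theta$ satisfying
\[
|\widehat\theta_j-\theta^*_j|\le(1+\beta\|\theta^*\|_\infty\nu_j)\,\varepsilon
\qquad\text{for all }j .
\]
\end{theorem}

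See Theorem~\ref{thm:high} for the formal statement. In the setting of
Ref.~\cite{DL26}, it learns \emph{all} coefficients for $\beta\le c_k/(D+1)$
with a prefactor independent of $D$ (Corollary~\ref{cor:degree}). The
threshold in the proof of Ref.~\cite{DL26} is $\cO(D^{-8})$ for $k\ge2$, the
prefactor there is polynomial in $D$, and the cost of the measurements is not
bounded. Taking all strings of weight at most $k$ as terms, we also learn all
$k$-body couplings without knowing the interaction graph.

\begin{theorem}[Long-range learning at any temperature, informal]\label{thm:intro-all}
Let $H(\theta^*)$ be a $k$-local Hamiltonian on $\ZZ^d$ with summable
power-law decay. For two-body terms, couplings bounded by a constant times
$|x-y|^{-\alpha}$ qualify for every $\alpha>d$. At any fixed $\beta>0$,
\[
N_{\rm copy}=\cO\Bigl(\frac{1}{\varepsilon^2}\log\frac{2m}{\delta}\cdot
\log\bigl(2\min\{m,1/\varepsilon\}\bigr)\Bigr)
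\]
copies suffice to obtain
$|\widehat\theta_j-\theta^*_j|\le(1+\nu_j)\varepsilon$ for all $j$, with
probability at least $1-\delta$.
\end{theorem}

See Theorem~\ref{thm:all} for the formal statement. By known lower bounds, the
first theorem is optimal up to a constant and the second up to its last
factor. Appendix~\ref{app:lower} recalls these bounds and shows that a
dependence on $\nu_j$ is necessary.

\paragraph{Scope.}
Our estimators match scores against test operators and solve linear programs.
They are not the gradient descent of Ref.~\cite{DL26}. Our constants grow at
least exponentially in $k$, whereas those of Ref.~\cite{DL26} are polynomial.
Theorem~\ref{thm:intro-all} uses collective measurements, makes no claim about
running time, and does not optimize the dependence on $\beta$.

\paragraph{Related techniques.}
The tests use the one-sided score of Refs.~\cite{DL26,SJL26}. Equivalently,
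they test the Kubo--Martin--Schwinger (KMS) condition as in
Ref.~\cite{BLMT24}, and they are quantum analogues of interaction
screening~\cite{VML20}. The linear programs resemble the Dantzig
selector~\cite{CT07}. Lemma~\ref{lem:ks} adapts the Kirkwood--Salsburg argument
for uniqueness of KMS states~\cite{BR97}. Lemma~\ref{lem:invert} is a variant
of the identifiability equation of Ref.~\cite{CAN25}, which also uses Gaussian
filtering. Absorbing the error of a filtered Pauli twirl appears in
Ref.~\cite{Yan26}. Making the bias of a test quadratic in the nuisance error
is Neyman orthogonality, applied to classical score matching in
Ref.~\cite{YGK20}. Appendix~\ref{app:lr} starts from the long-range
Lieb--Robinson argument of Ref.~\cite{HK06}; sharper light cones for
$\alpha>2d$ are in Ref.~\cite{Tran21}. It then uses a doubling recursion in
the spirit of long-range first-passage percolation~\cite{CD16} and an
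inequality of Lasota--Yorke type~\cite{LY73}.

\section{Quantum score tests}

\subsection{The model and Pauli contractions}

Let $P_1,\dots,P_m$ be known, distinct, nonidentity Pauli strings with
supports $X_j$ of size at most $k$. We discard qubits outside all supports, so
there are $n\le km$ qubits. The target $\theta^*$ lies in the polytope
\begin{equation}
\Theta_{g,s}=\Bigl\{\theta\in\mathbb R^m:\ \max_x\sum_{j:\,x\in X_j}
|\theta_j|\,(1+\diam X_j)^s\le g\Bigr\}.
\end{equation}
For $s=0$ this is a width bound and involves no geometry. For $0<s\le1$, the
qubits are distinct points of $\ZZ^d$ with the $\ell^\infty$ distance. Two-body
couplings of size $|x-y|^{-\alpha}$ satisfy the condition when $s<\alpha-d$.

We absorb the known $\beta$ by setting
\[
\gamma=\beta g,\qquad \cK=\{\beta H(\theta):\theta\in\Theta_{g,s}\},\qquad
K_*=\beta H(\theta^*),\qquad \rho_K=e^{-K}/\Tr e^{-K}.
\]
The data state is $\sigma=\rho_{K_*}$, and $\av{B}=\Tr(\sigma B)$. A candidate
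$K\in\cK$ has error $V=K-K_*=\sum_jv_jP_j$. For $W=\sum_jw_jP_j$, put
$\|W\|_\loc=\max_x\sum_{j:x\in X_j}|w_j|$. Thus $\|V\|_\loc\le2\gamma$. The
plain norm $\|\cdot\|$ is the operator norm.

Write $|P|$ for the weight of a string, and $\cP$ for the set of nonidentity
strings of weight at most $k$. Write $Q\preceq P$ if $P$ agrees with $Q$ on
$\supp Q$. In that case $P/Q:=PQ$ is the rest of $P$. The \emph{contraction}
$D_Q$ is the linear map with $D_QP=P/Q$ if $Q\preceq P$, and $D_QP=0$
otherwise. We have $D_{Q'}D_Q=D_{QQ'}$ for disjoint supports, and
$D_{Q'}D_Q=0$ otherwise. Finally, $\ad^Q=\prod_{x\in\supp Q}[Q_x,\,\cdot\,]$
is the nested commutator with the single-qubit factors of $Q$.

\begin{lemma}[Contractions and commutators]\label{lem:alg}
For all operators $W,B$ and every string $Q\ne I$,
\begin{align}
[W,B]&=\sum_{Q'\ne I}\ad^{Q'}(B)\,D_{Q'}W,\label{eq:order}\\
D_QW&=\EE_R\;RQ\,[W,R],\label{eq:twirl}
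\end{align}
where $R$ is uniform over the $4^{|Q|}$ strings supported in $\supp Q$.
\end{lemma}

\begin{proof}
By linearity, let $W=P$ be a string. Left multiplication by $P_x$ is
$[P_x,\cdot\,]$ plus right multiplication by $P_x$. These maps commute for
different $x$, so $PB=\sum_{Q'\preceq P}\ad^{Q'}(B)\,(P/Q')$. The term $Q'=I$
is $BP$, which proves \eqref{eq:order}. Next, $RQ[P,R]=R(QP)R-(RQR)P$. The
second term averages to zero. The first averages to $QP$ if $QP$ acts
trivially on $\supp Q$, and to zero otherwise.
\end{proof}

Mean contractions determine the coefficients. Let
$\bar\mu=\max_{P\in\cP}|\av P|\le1$.

\begin{lemma}\label{lem:coef}
If $|\av{D_{P_j}V}|\le z$ for all $j$, then
$|v_j|\le(1+k^k\bar\mu\,\nu_j)z$ for all $j$.
\end{lemma}

\begin{proof}
By definition,
\begin{equation}\label{eq:tri}
v_j=\av{D_{P_j}V}-\sum_{i:\,P_i\text{ extends }P_j}v_i\av{P_i/P_j}.
\end{equation}
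Substitute this identity into itself until no extensions remain. Each
nontrivial chain of extensions starting at $P_j$ contributes at most
$\bar\mu z$. A chain ending at $P_i$ is an ordered partition of
$X_i\setminus X_j$, so there are at most $k^k\nu_j$ chains.
\end{proof}

\subsection{One-sided scores and the Hyv\"arinen identity}

For an operator $B$, let $\partial_B=-\I[B,\cdot\,]$. The one-sided score of
$\rho_K$ solves $\partial_B\rho_K=\rho_KS_B(K)$, so
$S_B(K)=\I(B-e^KBe^{-K})$. Given a test operator $G$, define
\begin{equation}
\cT_K(G,B):=-\I\bigl(\partial_BG+S_B(K)G\bigr)=GB-e^KBe^{-K}G .
\end{equation}
This operator does not depend on the target. Its mean is governed by the score
residual
\[
\Xi(B):=\I\sigma\bigl(S_B(K_*)-S_B(K)\bigr)=B\sigma-\sigma e^KBe^{-K}.
\]

\begin{lemma}[Hyv\"arinen identity]\label{lem:hyv}
We have $\Tr(\rho_K\cT_K(G,B))=0$, and
\begin{equation}\label{eq:hyv}
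\av{\cT_K(G,B)}=\Tr\bigl(G\,\Xi(B)\bigr),\qquad
\Xi(B)=-\int_0^1\sigma^u\,[V,e^{uK}Be^{-uK}]\,\sigma^{1-u}\ud u .
\end{equation}
\end{lemma}

\begin{proof}
The two trace identities follow from cyclicity. For the integral,
differentiate $\sigma^ue^{uK}Be^{-uK}\sigma^{1-u}$ in $u$.
\end{proof}

\subsection{Pauli moments from single-qubit measurements}

For $B=\sum_Pb_PP$ and $\lambda\ge1$, let
$|B|_\lambda=\sum_P|b_P|\lambda^{|P|}$. This norm is submultiplicative. We use
classical shadows~\cite{HKP20}. Measure each qubit of each copy in an
independent uniform Pauli basis. For a string $P$, a copy contributes $3^{|P|}$
times the product of the outcomes on $\supp P$ if the bases there match $P$,
and zero otherwise. Let $\widehat\mu(P)$ be the average over the copies, and
extend $\widehat\mu$ linearly.

\begin{lemma}\label{lem:shadow}
With $N\ge\xi^{-2}\log(12n/\delta)$ copies, with probability at least
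$1-\delta$,
\begin{equation}\label{eq:shadow}
|\widehat\mu(B)-\av B|\le\xi\,|B|_5\qquad\text{for all operators }B .
\end{equation}
\end{lemma}

\begin{proof}
For a string of weight $w\ge1$, the contributions are unbiased and bounded by
$3^w$. By Hoeffding's inequality, the error exceeds $5^w\xi$ with probability
at most $2\exp(-N\xi^2(25/9)^w/2)\le2e^{-N\xi^2w}$. There are at most $(3n)^w$
such strings, and $2\sum_{w\ge1}(\delta/4)^w\le\delta$.
\end{proof}

\section{Degree-free Hamiltonian learning at high temperature}

In this section $s=0$, the constants $C$ depend only on $k$, and
\[
\gamma\le c_k:=\frac1{32\,k\,750^k}.
\]
Let $K\in\cK$, and let $R$ be a string of weight at most $k$. The nested
commutator $\ad_K^\ell(R)$ consists of strings of weight at most $k(\ell+1)$.
The $i$th commutator multiplies $|\cdot|_1$ by at most $2\gamma ki$, so
$|\ad_K^\ell(R)|_1\le(2k\gamma)^\ell\ell!$. Hence, for $|u|\le1$,
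\begin{equation}\label{eq:imag}
|e^{uK}Re^{-uK}-R|_5\le\sum_{\ell\ge1}(2k\gamma)^\ell5^{k(\ell+1)}
\le4k\,25^k\gamma=:\gamma'\le\frac1{8\cdot30^k}.
\end{equation}
Each nonidentity factor of a string anticommutes with two single-qubit Paulis,
and each such commutator contributes a factor $2$. Therefore
\begin{equation}\label{eq:five}
\sum_Q|\ad^Q(B)|_1\le|B|_5 .
\end{equation}

\subsection{Mean contractions suffice at high temperature}

We measure the error by $z(V)=\max_{Q\ne I}|\av{D_QV}|$. The next lemma shows
that $z(V)$ controls the correlation of $D_QV$ with every Pauli string,
however many terms $D_QV$ contains.

\begin{lemma}\label{lem:ks}
For every $Q\ne I$ and every operator $G$, we have
$|\av{G\,D_QV}|\le6^k|G|_1\,z(V)$.
\end{lemma}

\begin{proof}
Let $\phi(W)=\max_P|\av{PW}|$, the maximum being over all strings. For
$P\ne I$, choose a single-qubit Pauli $A$ with $APA=-P$, and put
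$\widetilde A=\sigma A\sigma^{-1}$. Cyclicity gives
$\av{PW}=\av{A\cdot APW}=\av{APW\widetilde A}$. Moving $W$ to the right with
\eqref{eq:order} yields
\[
2\av{PW}=\av{AP(\widetilde A-A)W}
+\sum_{Q'\ne I}\av{AP\ad^{Q'}(\widetilde A)\,D_{Q'}W}.
\]
By \eqref{eq:imag}, $|\widetilde A-A|_1\le1$ and $|\widetilde A|_5\le6$. With
\eqref{eq:five}, we get
$2|\av{PW}|\le\phi(W)+6\max_{Q'\ne I}\phi(D_{Q'}W)$. Considering the string
that attains $\phi(W)$ gives
\[
\phi(W)\le\max\Bigl\{|\av W|,\ 6\max_{Q'\ne I}\phi(D_{Q'}W)\Bigr\}.
\]
Since $D_QV=0$ for $|Q|>k$, downward induction on $|Q|$ shows that
$\phi(D_QV)\le6^{k-|Q|}z(V)$.
\end{proof}

For $Q\in\cP$, with $R$ as in \eqref{eq:twirl}, define the score test
\[
O_Q(K):=-\EE_R\,\cT_K(RQ,R)=\EE_R\;e^KRe^{-K}RQ .
\]

\begin{lemma}[Bias of the score test]\label{lem:bias}
For $K\in\cK$ and $Q\in\cP$, we have $|O_Q(K)|_5\le2\cdot25^k$ and
\[
|\av{O_Q(K)}-\av{D_QV}|\le z(V)/4 .
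\]
Moreover, $\bar\mu\le2\beta\|\theta^*\|_\infty$.
\end{lemma}

\begin{proof}
The norm bound follows from \eqref{eq:imag}. Put $G_u=e^{uK_*}RQe^{-uK_*}$ and
$R_u=e^{uK}Re^{-uK}$. By \eqref{eq:hyv},
$\av{O_Q(K)}=\EE_R\int_0^1\av{G_u[V,R_u]}\ud u$. By \eqref{eq:twirl},
$\av{D_QV}=\EE_R\av{G_0[V,R_0]}$. By \eqref{eq:order}, the difference is
\[
\EE_R\int_0^1\sum_{Q'\ne I}
\bigl\langle\bigl(G_u\ad^{Q'}(R_u)-G_0\ad^{Q'}(R_0)\bigr)D_{Q'}V\bigr\rangle\ud u .
\]
By \eqref{eq:five}, the $|\cdot|_1$ norms of the operators in parentheses sum
to at most $|G_u-G_0|_1|R_u|_5+|R_u-R_0|_5\le2\cdot5^k\gamma'$.
Lemma~\ref{lem:ks} then bounds the difference by
$2\cdot30^k\gamma'z(V)\le z(V)/4$.

For the last claim take $K=0$, for which $O_Q(0)=Q$. This gives
$\bar\mu\le\frac54z(K_*)\le\frac54(\beta\|\theta^*\|_\infty+\gamma\bar\mu)$.
Now use $\gamma\le1/4$.
\end{proof}

\subsection{Learning dynamics and sample complexity}

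Let $\mathcal Q$ consist of the at most $2^km$ strings $Q\ne I$ with
$Q\preceq P_j$ for some $j$. Collect one set of shadows and start from
$K_0=0$. In round $t$, compute numbers $y_Q$ within $\xi$ of
$\Re\widehat\mu(O_Q(K_t))$, and solve the linear program
\begin{equation}\label{eq:lp}
K_{t+1}\in\operatorname*{argmin}_{K'\in\cK}\ \max_{Q\in\mathcal Q}
\bigl|\widehat\mu\bigl(D_Q(K_t-K')\bigr)-y_Q\bigr| .
\end{equation}

\begin{theorem}\label{thm:high}
Let $\theta^*\in\Theta_{g,0}$, $0<\beta g\le c_k$, $0<\varepsilon\le g$ and
$0<\delta<1$. The iteration \eqref{eq:lp} uses at most
$C\beta^{-2}\varepsilon^{-2}\log(2m/\delta)$ copies, where $C$ depends only on
$k$. With probability at least $1-\delta$, it returns $\widehat\theta$ with
\[
|\widehat\theta_j-\theta_j^*|\le(1+\beta\|\theta^*\|_\infty\nu_j)\,\varepsilon
\qquad\text{for all }j .
\]
Its expected running time is $\poly(m,1/(\beta\varepsilon),\log(2/\delta))$.
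\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:shadow} with failure probability $\delta/2$. The event
\eqref{eq:shadow} covers all operators, so the data can be reused in every
round. Put $V_t=K_t-K_*$. For $\|W\|_\loc\le2\gamma$ we have
$|D_QW|_5\le2\gamma5^k\le1$, so $\widehat\mu(D_QW)$ is within $\xi$ of
$\av{D_QW}$. By Lemma~\ref{lem:bias}, the point $K'=K_*$ has objective value at
most $z(V_t)/4+C\xi$. The minimizer does at least as well. Subtracting the two
residuals gives
\[
z(V_{t+1})\le z(V_t)/2+C\xi .
\]
Since $z(V_0)\le1$, we have $z(V_T)\le C_1\xi$ after
$T=\lceil\log_2(1/\xi)\rceil$ rounds, for some $C_1\ge1$. Take
$\xi=\beta\varepsilon/(2k^kC_1)$, and define $\widehat\theta$ by
$K_T=\beta H(\widehat\theta)$. Lemma~\ref{lem:coef} and the bound on $\bar\mu$
give the stated error.

It remains to compute $y_Q$, which we do by classical sampling. Draw $R$, and
draw $\ell\ge0$ with probability $2^{-\ell-1}$. Starting from $R$, replace the
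current string $\ell$ times by its commutator with a term of $K_t$. Choose
that term among those overlapping the string, with probability proportional to
the absolute value of its coefficient, and return zero if there is none.
Multiply by $RQ/\ell!$ and by the importance weights. The result is a multiple
$cP$ of one string, with mean $O_Q(K_t)$. The count leading to \eqref{eq:imag}
gives $|c|\le2(4k\gamma)^\ell$ and $|P|\le k(\ell+1)$. Hence
$|c\,\widehat\mu(P)|\le2\cdot3^k$. By Hoeffding's inequality,
$C\xi^{-2}\log(2mT/\delta)$ draws per value give all $y_Q$ in all rounds,
except with probability $\delta/2$.
\end{proof}

\begin{corollary}\label{cor:degree}
Suppose that $|\theta_j^*|\le1$ and that each term overlaps at most $D$ others.
For $0<\beta\le c_k/(D+1)$ and $0<\varepsilon,\delta<1$, one obtains
$\|\widehat\theta-\theta^*\|_\infty\le\varepsilon$ with probability at least
$1-\delta$ from $C\beta^{-2}\varepsilon^{-2}\log(2m/\delta)$ copies, with $C$
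independent of $D$.
\end{corollary}

\begin{proof}
We may take $g=D+1$, and $\beta\nu_j\le\beta D\le1$. Apply
Theorem~\ref{thm:high} with $\varepsilon/2$.
\end{proof}

\section{Long-range Hamiltonian learning at any temperature}

Now let $0<s\le1$, and let $\gamma=\beta g$ be arbitrary. Here and in
Appendices~\ref{app:lr} and~\ref{app:tests}, the constants $C$ depend only on
$k,d,s,\gamma$ and on any displayed subscripts.

\subsection{Orthogonal score tests}

At low temperature the series \eqref{eq:imag} diverges, and the proof of
Lemma~\ref{lem:ks} fails. We replace $O_Q$ by tests whose bias is of second
order in
\[
\Delta(V):=\max_{Q\ne I}\av{(D_QV)^2}^{1/2}.
\]
A \emph{splitting} of a term $P_j$ is a pair $(P,Q)$ with $I\ne Q\preceq P_j$
and $P=P_j/Q$. For a splitting, set $\ell_{P,Q}(W)=\Re\av{P\,D_QW}$.

\begin{proposition}[Orthogonal tests]\label{prop:orth}
Let $K\in\cK$, let $0<h\le1/2$, and let $(P,Q)$ be a splitting of $P_j$. There
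is a Hermitian operator $O_{P,Q}(K)$, constructed without knowledge of the
target, such that
\[
|\av{O_{P,Q}(K)}-\ell_{P,Q}(V)|\le C\bigl(\Delta(V)^2+h\bigr).
\]
It has norm at most $C$ and is supported within distance $h^{-C}$ of $X_j$.
\end{proposition}

A second-order bias helps only near the target, so we also need a starting
point.

\begin{lemma}[Warm start]\label{lem:warm}
For every $\zeta_0>0$ there is an integer $w$, depending only on
$\zeta_0,k,d,s,\gamma$, with the following property. If $K\in\cK$ satisfies
$|\Tr((\sigma-\rho_K)R)|\le4^{-w}/w$ for all strings $R$ of weight at most
$w$, then $|\ell_{P,Q}(V)|\le\zeta_0$ for all splittings.
\end{lemma}

Both statements are proved in Appendix~\ref{app:tests}. To measure the tests
we use a theorem of Jeronimo, Huang and Liu, also obtained in
Ref.~\cite{GPSTW26}.

\begin{theorem}[{\cite[Theorem 1.2]{JHL26}}]\label{thm:jhl}
Let $0\preceq E_1,\dots,E_M\preceq I$ act on a space of any finite dimension,
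and let $0<\xi\le1$ and $0<\delta<1$. There is a measurement on
$\cO(\xi^{-2}\log(2M)\log(2M/\delta))$ copies of an unknown state that, with
probability at least $1-\delta$, estimates all $M$ expectations to error
$\xi$. The implied constant is universal.
\end{theorem}

\subsection{Learning dynamics and sample complexity}

\begin{theorem}\label{thm:all}
Let $0<s\le1$, $\theta^*\in\Theta_{g,s}$, $\beta>0$, $0<\varepsilon\le g$ and
$0<\delta<1$. There is a procedure that uses
\[
N_{\rm copy}\le\frac{C}{\beta^2\varepsilon^2}\,\log\frac{2m}{\delta}\cdot
\log\bigl(2\min\{m,g/\varepsilon\}\bigr)
\]
copies, where $C$ depends only on $k,d,s$ and $\beta g$. With probability at
least $1-\delta$, it returns $\widehat\theta$ with
$|\widehat\theta_j-\theta^*_j|\le(1+\nu_j)\varepsilon$ for all $j$.
\end{theorem}

\begin{proof}
\emph{Step 1: the bias is superlinear.}
Fix $h\le1/2$, to be chosen below. Call a term \emph{short} if
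$1+\diam X_j\le h^{-1/s}$. The other terms contribute at most $2\gamma h$ to
$\|V\|_\loc$. Let $\zeta(V)$ be the maximum of $|\ell_{P,Q}(V)|$ over
splittings of short terms. Expanding one factor of $(D_QV)^2$, and using
$|\ell_{P,Q}(V)|\le2\gamma$ for the terms that are not short, we get
\begin{equation}\label{eq:delta}
\Delta(V)^2=\max_{Q\ne I}\sum_{j:\,Q\preceq P_j}v_j\,\ell_{P_j/Q,\,Q}(V)
\le\zeta(V)\|V\|_\loc+4\gamma^2h .
\end{equation}
Every term satisfies $|\av{D_{P_j}V}|\le z:=\zeta(V)+2\gamma h$. For a short
term, use the splitting $(I,P_j)$. If a term is not short, then neither is any
of its extensions.

Let $u_r$ be the $\|\cdot\|_\loc$ norm of the part of $V$ of weight at least
$r$, so that $u_{k+1}=0$. By \eqref{eq:tri}, a term of weight $r$ has
$|v_j|\le z+u_{r+1}$. For $L\ge1$, at most $CL^{dk}$ terms at a site have
diameter at most $L$. Hence
\[
u_r\le u_{r+1}+CL^{dk}(z+u_{r+1})+2\gamma L^{-s}.
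\]
Since $z$ and $u_{r+1}$ are bounded, optimizing $L$ gives
$u_r\le C(z+u_{r+1})^{s/(dk+s)}$. Thus
\begin{equation}\label{eq:holder}
\|V\|_\loc\le Cz^\kappa,\qquad \kappa=\bigl(s/(dk+s)\bigr)^k .
\end{equation}
Combining \eqref{eq:delta}, \eqref{eq:holder} and Proposition~\ref{prop:orth},
we find $C_1\ge1$, independent of $h$, such that
\begin{equation}\label{eq:super}
|\av{O_{P,Q}(K)}-\ell_{P,Q}(V)|\le C_1\bigl(\zeta(V)^{1+\kappa}+h\bigr).
\end{equation}
Define $\zeta_0$ by $C_1\zeta_0^\kappa=1/16$, and set $\zeta_t=2^{-t}\zeta_0$.
Let $T\ge0$ be the least integer with $\zeta_T\le\beta\varepsilon/(2k^k)$, and
take $h=\zeta_T/(16C_1+2\gamma)$. Then $1/h\le C/(\beta\varepsilon)$.

\emph{Step 2: measuring the tests.}
There is an integer $\Lambda\le h^{-C}$ that bounds the diameter of $X_j$
together with the supports of its tests, for every short term. Consider the
$2^d$ partitions of $\ZZ^d$ into cubes of side $2\Lambda$ with offsets in
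$\{0,\Lambda\}^d$. A set of diameter at most $\Lambda$ lies in a cube of one of
them. Assign each test of a short term to such a cube. A cube receives
$M\le\min\{2^km,h^{-C}\}$ tests. The cubes of one partition are disjoint, so
Theorem~\ref{thm:jhl} can be applied to all their reduced states on the same
copies. Rescale the tests to lie between $0$ and $I$, and take a union bound
over the at most $2^km$ cubes in use. All tests are then estimated to error
$\xi$, except with probability $\delta'$, from
\begin{equation}\label{eq:round}
C\xi^{-2}\log(2m/\delta')\,\log\bigl(2\min\{m,g/\varepsilon\}\bigr)
\end{equation}
copies.

\emph{Step 3: the iteration.}
Let $w$ be given by Lemma~\ref{lem:warm}. Apply Lemma~\ref{lem:shadow} with
failure probability $\delta/2$ and with $\xi$ a small constant multiple of
$\zeta_T$. We can then assume that:
\begin{itemize}
\item $\widehat\mu(R)$ is within $4^{-w}/(2w)$ of $\av R$ whenever $|R|\le w$;
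\item $\widehat\ell_{P,Q}(W):=\Re\widehat\mu(P\,D_QW)$ is within $\zeta_T/32$
of $\ell_{P,Q}(W)$ whenever $\|W\|_\loc\le2\gamma$.
\end{itemize}
Choose any $K_0\in\cK$ with
$|\Tr(\rho_{K_0}R)-\widehat\mu(R)|\le4^{-w}/(2w)$ for all $|R|\le w$. The
target shows that one exists, and Lemma~\ref{lem:warm} gives
$\zeta(V_0)\le\zeta_0$, where $V_t=K_t-K_*$.

In round $t<T$, use fresh copies to obtain estimates $y_{P,Q}$ of
$\av{O_{P,Q}(K_t)}$, with error $\zeta_t/32$ and failure probability
$2^{t-T-1}\delta$. Let $K_{t+1}$ minimize
$\max|\widehat\ell_{P,Q}(K_t-K')-y_{P,Q}|$ over $K'\in\cK$, the maximum being
over splittings of short terms. Suppose that $\zeta(V_t)\le\zeta_t$. The bias
\eqref{eq:super} is at most $\zeta_t/8$, so $K'=K_*$ has objective value at
most $3\zeta_t/16$. Therefore
\[
\zeta(V_{t+1})\le3\zeta_t/8+\zeta_T/32\le\zeta_{t+1}.
\]
After $T$ rounds we have $z\le2\zeta_T\le\beta\varepsilon/k^k$, and
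Lemma~\ref{lem:coef} gives the stated error. The failure probabilities sum to
at most $\delta$. Since $\sum_{i\ge1}4^{-i}(i+1)<\infty$, the costs
\eqref{eq:round} sum to the stated bound, which also covers the shadows.
\end{proof}

By \eqref{eq:holder}, the same procedure learns all coefficients to error
$\varepsilon$, whatever the $\nu_j$, from $\poly(1/\varepsilon)\log(2m/\delta)$
copies. The degree of this polynomial does not depend on the temperature.

\section{Discussion}

At high temperature, the width can replace the interaction degree in the
optimal guarantee for score matching. On lattices this remains true at every
temperature, up to one logarithm, provided the interactions have a finite
moment of some positive order.

Several questions remain. The extra logarithm in Theorem~\ref{thm:all} comes
only from Theorem~\ref{thm:jhl}, and we do not know how to remove it or to make
the procedure efficient. Our upper bounds on the error are linear in $\nu_j$,
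while the lower bound below gives only $\sqrt{\nu_j}$. Finally, we do not treat
arbitrary graphs at low temperature. The orthogonal tests integrate the
dynamics against an exponentially decaying kernel. On an expander, the
available bounds on operator growth exceed this decay.

\begin{thebibliography}{99}\small
\bibitem{Hyv05} A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6 (2005).
\bibitem{DL26} Y.~Dong and J.~Leng. Quantum score matching with applications to learning thermal states. arXiv:2609.28391.
\bibitem{SJL26} S.~Shukla, A.~Jayakumar, and A.~Y.~Lokhov. Operator score matching for learning quantum Hamiltonians. arXiv:2609.25246.
\bibitem{KM17} A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights. \emph{FOCS} 2017.
\bibitem{VML20} M.~Vuffray, S.~Misra, and A.~Y.~Lokhov. Efficient learning of discrete graphical models. \emph{NeurIPS} 2020.
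\bibitem{AAKS21} A.~Anshu, S.~Arunachalam, T.~Kuwahara, and M.~Soleimanifar. Sample-efficient learning of interacting quantum systems. \emph{Nat. Phys.} 17 (2021).
\bibitem{HKT24} J.~Haah, R.~Kothari, and E.~Tang. Learning quantum Hamiltonians from high-temperature Gibbs states and real-time evolutions. \emph{Nat. Phys.} 20 (2024).
\bibitem{LTW26} L.~Lewis, E.~Tang, and J.~Wright. Learning the structure of open quantum systems. arXiv:2606.30358.
\bibitem{BLMT24} A.~Bakshi, A.~Liu, A.~Moitra, and E.~Tang. Learning quantum Hamiltonians at any temperature in polynomial time. \emph{STOC} 2024.
\bibitem{CAN25} C.-F.~Chen, A.~Anshu, and Q.~T.~Nguyen. Learning quantum Gibbs states locally and efficiently. arXiv:2504.02706.
\bibitem{Ber26} T.~Bergamaschi. The stationarity test: a framework for learning quantum many-body systems from their thermal states. arXiv:2610.01074.
\bibitem{Yan26} T.-H.~Yang. Near-optimal learning of quantum many-body systems from Gibbs and thermal metastable states via the stationarity test. arXiv:2611.01520.
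\bibitem{Chain26} Optimal learning of quantum spin chains at any temperature. arXiv:2612.29316.
\bibitem{AACH26} A.~Anshu, S.~Arunachalam, S.~Chen, and Y.~Hwang. Learning SYK Hamiltonians. arXiv:2610.02178.
\bibitem{CT07} E.~Cand\`es and T.~Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35 (2007).
\bibitem{BR97} O.~Bratteli and D.~W.~Robinson. \emph{Operator Algebras and Quantum Statistical Mechanics 2}. Springer, 1997.
\bibitem{YGK20} M.~Yu, V.~Gupta, and M.~Kolar. Simultaneous inference for pairwise graphical models with generalized score matching. arXiv:1905.06261.
\bibitem{HK06} M.~B.~Hastings and T.~Koma. Spectral gap and exponential decay of correlations. \emph{Commun. Math. Phys.} 265 (2006).
\bibitem{Tran21} M.~C.~Tran, A.~Y.~Guo, C.~L.~Baldwin, A.~Ehrenberg, A.~V.~Gorshkov, and A.~Lucas. The Lieb--Robinson light cone for power-law interactions. arXiv:2103.15828.
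\bibitem{CD16} S.~Chatterjee and P.~S.~Dey. Multiple phase transitions in long-range first-passage percolation on square lattices. \emph{Comm. Pure Appl. Math.} 69 (2016).
\bibitem{LY73} A.~Lasota and J.~A.~Yorke. On the existence of invariant measures for piecewise monotonic transformations. \emph{Trans. Amer. Math. Soc.} 186 (1973).
\bibitem{HKP20} H.-Y.~Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nat. Phys.} 16 (2020).
\bibitem{JHL26} F.~G.~Jeronimo, Q.~Huang, and L.~Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345 (version of September 2026).
\bibitem{GPSTW26} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Pretty good shadow tomography. arXiv:2610.06781.
\end{thebibliography}

\appendix
\begin{center}{\bf\Large Appendices}\end{center}

\section{Lieb--Robinson bounds for higher derivatives}\label{app:lr}

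\subsection{Derivative norms}

Let $A_a$ run over the $3n$ single-qubit Paulis, and put
$\partial_a=-\I[A_a,\cdot\,]$. For a nonempty set $S$ of qubits, define
\begin{align*}
N_q(B)&=\sum_{a_1,\dots,a_q}\|\partial_{a_1}\cdots\partial_{a_q}B\|,&
\|B\|_{(r)}&=\sum_{q=0}^r\frac{N_q(B)}{q!},\\
\omega_x(B)&=\sum_{a\text{ at }x}\|\partial_aB\|,&
\Omega_S(B)&=\sum_x(1+\dist(x,S))^s\,\omega_x(B).
\end{align*}
By the Leibniz rule, $\|\cdot\|_{(r)}$ is submultiplicative and
$\Omega_S(BB')\le\Omega_S(B)\|B'\|+\|B\|\Omega_S(B')$. A string has
$N_q(P)=(4|P|)^q$. Directly from the definitions,
\begin{equation}\label{eq:A1}
\sum_a\|\partial_aB\|_{(r)}\le(r+1)\|B\|_{(r+1)},\qquad
\sum_{Q\in\cP}\|\ad^Q(B)\|_{(r)}\le C_r\|B\|_{(r+k)} .
\end{equation}
Order the qubits, and let $P_{<x}$ and $P_{>x}$ be the factors of $P$ before
and after $x$. Then
\begin{equation}\label{eq:leib}
[P,B]=\sum_{x\in\supp P}P_{<x}[P_x,B]P_{>x}.
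\end{equation}
Summing over the terms of $W=\sum_jw_jP_j$ gives
\begin{equation}\label{eq:A2}
\|[W,B]\|\le\|W\|_\loc N_1(B),\qquad
\|[W,B]\|_{(r)}\le C_r\|W\|_\loc\|B\|_{(r+1)} .
\end{equation}

Let $\mathsf E_U$ be the average over conjugation by strings supported in $U$.
It is a contraction. It commutes with $\partial_a$ for $a$ outside $U$, and
$\partial_a\mathsf E_U=0$ for $a$ in $U$. It therefore increases none of the
quantities above. Telescoping over the sites of $U$ gives
\begin{equation}\label{eq:A3}
\|B-\mathsf E_UB\|\le\tfrac14\sum_{x\in U}\omega_x(B),\qquad
\|B-\Pi_{S,L}B\|\le L^{-s}\,\Omega_S(B),
\end{equation}
where $\Pi_{S,L}=\mathsf E_U$ for $U=\{x:\dist(x,S)>L\}$.

\subsection{Growth under the dynamics}

Fix $K=\sum_j\kappa_jP_j\in\cK$, and write $\tau_t(B)=e^{\I tK}Be^{-\I tK}$.

\begin{lemma}[Exponential growth]\label{lem:crude}
For all real $t$, we have $\|\tau_tB\|_{(r)}\le e^{C_r|t|}\|B\|_{(r)}$ and
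$\Omega_S(\tau_tB)\le e^{4k\gamma|t|}\Omega_S(B)$.
\end{lemma}

\begin{proof}
Since $\cK=-\cK$, assume $t\ge0$. For a word $\mathbf a=(a_1,\dots,a_q)$,
\[
\frac{\mathrm d}{\mathrm dt}\partial_{\mathbf a}\tau_tB
=\I[K,\partial_{\mathbf a}\tau_tB]
+\I\sum_{\emptyset\ne U\subseteq[q]}
[\partial_{\mathbf a_U}K,\partial_{\mathbf a_{U^c}}\tau_tB].
\]
The first term generates an isometry, so only the sum can increase the norm.
At most $(2k)^p$ words of length $p$ act nontrivially on $P_j$. Each produces
$\pm2^p$ times a string with support $X_j$. Thus \eqref{eq:leib} gives
$\sum_{\mathbf a_U}\|[\partial_{\mathbf a_U}K,B']\|\le(4k)^{|U|}\gamma N_1(B')$
for any $B'$. Summing over words,
\[
N_q(\tau_tB)\le N_q(B)+C_q\int_0^t\sum_{p=1}^qN_p(\tau_uB)\ud u .
\]
Gr\"onwall's inequality proves the first claim.

For $q=1$, the same computation without the sum over $x$ gives
\[
\omega_x(\tau_tB)\le\omega_x(B)+\int_0^t\sum_yJ_{xy}\,\omega_y(\tau_uB)\ud u,
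\qquad J_{xy}=4\sum_{j:\,x,y\in X_j}|\kappa_j| .
\]
Call a nonnegative matrix $w$ \emph{admissible at time $t$} if
$\omega_x(\tau_tB)\le\sum_yw_{xy}\omega_y(B)$ for all $x$ and $B$. Iterating
the last display shows that $e^{tJ}$ is admissible. Put
\[
\mathsf m_p(w)=\max_y\sum_xw_{xy}\,(1+\dist(x,y))^p .
\]
By the triangle inequality, $\mathsf m_s$ is submultiplicative, and
$\Omega_S(\tau_tB)\le\mathsf m_s(w)\Omega_S(B)$ for admissible $w$. Since
$\mathsf m_s(J)\le4k\gamma$, the second claim follows.
\end{proof}

These growth rates are too large at low temperature. The following lemma makes
them arbitrarily small.

\begin{lemma}[Subexponential growth]\label{lem:sub}
For all $r\ge0$ and $\lambda>0$, we have
$\|\tau_tB\|_{(r)}\le C_{r,\lambda}e^{\lambda|t|}\|B\|_{(r)}$.
\end{lemma}

\begin{proof}
Again it suffices to treat $t\ge0$.

\emph{Step 1: first derivatives.}
If $w$ is admissible at time $t$, then so is the matrix with entries
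$\min\{w_{xy},2\}$. To see this, fix $x$ and let $U=\{y:w_{xy}>2\}$. Since
$\omega_x(\cdot)\le6\|\cdot\|$, \eqref{eq:A3} gives
\[
\omega_x(\tau_tB)\le6\|B-\mathsf E_UB\|+\omega_x(\tau_t\mathsf E_UB)
\le\tfrac32\sum_{y\in U}\omega_y(B)+\sum_{y\notin U}w_{xy}\,\omega_y(B).
\]
Suppose then that $w$ has entries at most $2$ and that $\mathsf m_s(w)\le M$,
where $M\ge1$. Splitting each column at distance $L=M^{1/(d+s)}$ gives
\[
\mathsf m_0(w)\le2(2L+1)^d+ML^{-s}\le CM^{d/(d+s)} .
\]
The matrix $w^2$ is admissible at time $2t$. For $s\le1$ the weight
$(1+\dist)^s$ obeys the triangle inequality, so
\[
\mathsf m_s(w^2)\le2\,\mathsf m_0(w)\,\mathsf m_s(w)\le CM^{1+d/(d+s)} .
\]
Start from $w=e^J$, and alternately truncate and square. At time $T=2^\ell$ we
obtain a number $M_T\ge1$, independent of $n$ and $K$, with
\begin{equation}\label{eq:first}
N_1(\tau_TB)\le M_TN_1(B),\qquad
\log M_T\le C\Bigl(1+\frac d{d+s}\Bigr)^{\ell}=o(T).
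\end{equation}

\emph{Step 2: a commutator of two derivations costs one derivative.}
Let $Y_{ab}(t)=[\tau_tA_a,A_b]$. We claim that, for $|t|\le T$,
\begin{equation}\label{eq:comm}
\sum_{a,b}\|[Y_{ab}(t),B]\|_{(r)}\le C_{r,T}\|B\|_{(r+1)} .
\end{equation}
In this step, constants may depend on $r$ and $T$. The seminorm
$p(X)=\|[X,B]\|_{(r)}$ satisfies
$p(XX')\le p(X)\|X'\|_{(r)}+\|X\|_{(r)}p(X')$. Since
$[\tau_tA_c,B]=\tau_t[A_c,\tau_{-t}B]$, Lemma~\ref{lem:crude} and \eqref{eq:A1}
give
\begin{equation}\label{eq:aux}
\sum_cp(\tau_tA_c)\le C\|B\|_{(r+1)},\qquad
\max_a\sum_b\|Y_{ab}(t)\|_{(r)}\le C .
\end{equation}
Now $\dot Y_{ab}=\I\sum_j\kappa_j[\tau_t[P_j,A_a],A_b]$, where only terms
containing the site of $a$ contribute. By \eqref{eq:leib}, term $j$ is a sum of
at most $k$ operators $\pm2\kappa_jZY_{a'b}Z'$. Here $a'$ lies in $X_j$, and
$Z,Z'$ are evolved strings supported initially in $X_j$. None of $a',Z,Z'$
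depends on $b$. The product rule for $p$ gives
\[
p(ZY_{a'b}Z')\le Cp(Y_{a'b})
+C\|Y_{a'b}\|_{(r)}\sum_{c\text{ in }X_j}p(\tau_tA_c).
\]
Sum over $b$, over the at most $3k$ labels $a$ in $X_j$, and over $j$. The
width bound and \eqref{eq:aux} yield
\[
\sum_{a,b}p(\dot Y_{ab})\le C\sum_{a,b}p(Y_{ab})+C\|B\|_{(r+1)} .
\]
Also $\sum_{a,b}p(Y_{ab}(0))=4\sum_cp(A_c)\le C\|B\|_{(r+1)}$. Gr\"onwall's
inequality proves \eqref{eq:comm}.

\emph{Step 3: higher derivatives.}
Let $T=2^\ell$ and $\delta_a=\tau_{-T}\partial_a\tau_T$. Then
\[
N_r(\tau_TB)=\sum_{a_1,\dots,a_r}\|\delta_{a_1}\cdots\delta_{a_r}B\| .
\]
By \eqref{eq:first}, we may replace the leftmost $\delta$ by $\partial$ at the
cost of a factor $M_T$. Commute this $\partial$ to the right of the remaining
$\delta$'s, and repeat $r$ times. The main term is $M_T^rN_r(B)$. Every other
term contains one commutator $[\partial_b,\delta_a]=[Y_{ab}(-T),\cdot\,]$ and
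$r-2$ further derivations. After summation over its labels, each of these
$r-1$ factors costs one derivative, by \eqref{eq:comm}, \eqref{eq:A1} and
Lemma~\ref{lem:crude}. Hence
\begin{equation}\label{eq:ly}
N_r(\tau_TB)\le M_T^rN_r(B)+C_{r,T}\|B\|_{(r-1)} .
\end{equation}

We finish by induction on $r$. The case $r=0$ is trivial. Given $r\ge1$ and
$\lambda$, choose $T$ with $M_T^r\le e^{\lambda T/2}$. Iterate \eqref{eq:ly},
using the induction hypothesis with $\lambda/2$. For integers $q\ge0$ this
gives
\[
N_r(\tau_{qT}B)\le C_{r,\lambda}(1+q)e^{\lambda qT/2}\|B\|_{(r)} .
\]
Lemma~\ref{lem:crude} covers the intermediate times.
\end{proof}

\section{Orthogonal score tests at any temperature}\label{app:tests}

Let $\tau_z$ and $\tau^*_z$ be the dynamics of $K$ and $K_*$ at complex time
$z$. Thus $\tau_{-\I u}(B)=e^{uK}Be^{-uK}$.

\subsection{A filtered frame}

Let $\varphi_\eta$ be the centered Gaussian density of variance $\eta^2\le1$.
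For a string $R$ of weight at most $k$, set
$B_R=\int\varphi_\eta(t)\tau_t(R)\ud t$. Integrating
$\frac{\mathrm d}{\mathrm dt}\tau_tR=\I\tau_t[K,R]$ and using
Lemma~\ref{lem:crude} gives
\begin{equation}\label{eq:filter}
\|R-B_R\|_{(r)}\le C_r\,\eta .
\end{equation}
Moreover, $\tau_{-\I u}B_R=\int\varphi_\eta(t+\I u)\tau_t(R)\ud t$, and
$|\varphi_\eta(t+\I u)|=e^{u^2/(2\eta^2)}\varphi_\eta(t)$. For $0\le u\le1$ and
$S\supseteq\supp R$, Lemmas~\ref{lem:crude} and~\ref{lem:sub} and
\eqref{eq:A2} therefore give
\begin{equation}\label{eq:analytic}
\|\ad_K^q(\tau_{t-\I u}B_R)\|_{(r)}\le C_{q,r,\eta}\,e^{|t|/8},\qquad
\Omega_S(\tau_{-\I u}B_R)\le C_\eta .
\end{equation}
The next lemma is the analogue of \eqref{eq:twirl} for the filtered frame.

\begin{lemma}[Reconstruction]\label{lem:recon}
There is a constant $\eta>0$ with the following property. For $Q\in\cP$ and
$0<h\le1/2$, there are operators $G_{Q,R}$, $R\in\cP$, independent of the
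target, such that
\[
\sum_R\|G_{Q,R}\|_{(k+2)}\le C,\qquad
\Bigl\|D_QV-\sum_RG_{Q,R}[V,B_R]\Bigr\|\le Ch .
\]
If $G_{Q,R}\ne0$, then $G_{Q,R}$ and $R$ are supported within distance
$h^{-C}$ of $\supp Q$.
\end{lemma}

\begin{proof}
For $R\in\cP$, let $S=\supp R$ and $F_R=\Pi_{S,L}(R-B_R)$. Put $F_I=0$. By
Lemma~\ref{lem:crude}, $\Omega_S(R-B_R)\le C$ uniformly in $\eta\le1$. Apply
\eqref{eq:A3} to the sites within distance $L'$ of $S$, and the bound on
$\Omega_S$ to the other sites. This gives
\[
N_1(R-B_R-F_R)\le C(L')^dL^{-s}+C(L')^{-s}.
\]
For $L'=h^{-1/s}$ and $L=h^{-(d+s)/s^2}$, the right side is at most $Ch$.
Insert $R=B_R+F_R+(R-B_R-F_R)$ into the commutator in \eqref{eq:twirl}. Using
\eqref{eq:order} for the second part and \eqref{eq:A2} for the third, we obtain
\begin{equation}\label{eq:neumann}
D_QV=\EE_R\,RQ[V,B_R]+\sum_{Q'\in\cP}E_{QQ'}D_{Q'}V+Z_Q,
\end{equation}
where $E_{QQ'}=\EE_R\,RQ\ad^{Q'}(F_R)$ and $\|Z_Q\|\le Ch$. By \eqref{eq:A1}
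and \eqref{eq:filter},
\[
\sum_{Q'}\|E_{QQ'}\|_{(k+2)}\le C\max_R\|F_R\|_{(2k+2)}\le C\eta .
\]
Fix $\eta$, independently of $h$, so that this is at most $1/2$.

Apply \eqref{eq:neumann} recursively to depth $p=\lceil\log_2(1/h)\rceil$, and
let $G_{Q,R}$ be the total left coefficient of $[V,B_R]$. The matrix power
$E^i$ has row sums at most $2^{-i}$ in the norm $\|\cdot\|_{(k+2)}$. This
bounds $\sum_R\|G_{Q,R}\|_{(k+2)}$ by $C$, and the remainder by
$2Ch+2\gamma\,2^{-p}$. If $E_{QQ'}\ne0$, then $E_{QQ'}$ and $Q'$ are supported
within distance $L$ of $\supp Q$. All supports therefore stay within distance
$pL\le h^{-C}$.
\end{proof}

\subsection{Removing the first-order bias}

The function
\[
\widehat f(\mu)=\frac{\mu}{(1-e^\mu)(1+\mu^2)}
\]
is analytic and $\cO(1/(1+|\mu|))$ on the strip $|\operatorname{Im}\mu|\le7/8$.
By the Paley--Wiener theorem, $\widehat f(\mu)=\int f(t)e^{\I\mu t}\ud t$ with
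$e^{3|t|/4}f\in L^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:kernel}
\int|f(t)|\,e^{|t|/2}\ud t<\infty .
\end{equation}

\begin{lemma}[Inversion]\label{lem:invert}
For any operators $G$ and $B$, let $\Phi(t)=\av{\cT_K(\tau^*_tG,\tau_tB)}$. Then
\[
\av{G[V,B]}=\int f(t)\bigl(\Phi(t)-\Phi''(t)\bigr)\ud t .
\]
\end{lemma}

\begin{proof}
The function $F(z)=\av{\tau^*_z(G)\tau_z(B)}$ is a finite sum
$\sum_\mu c_\mu e^{\I\mu z}$ with real $\mu$. Since $\av{[K_*,GB]}=0$, we have
$F'(0)=\I\av{G[V,B]}$. Hence $\av{G[V,B]}=\sum_\mu\mu c_\mu$. Since
$\tau_t^*(G)\sigma=\sigma\tau^*_{t-\I}(G)$, we also have
\[
\Phi(t)=F(t)-F(t-\I)=\sum_\mu c_\mu(1-e^\mu)e^{\I\mu t}.
\]
The claim follows from the definition of $\widehat f$.
\end{proof}

This formula contains the unknown dynamics $\tau^*$. Replacing it by $\tau$
gives the known operator
\begin{equation}\label{eq:orth}
\widetilde\cT_K(G,B)=\int f(t)\Bigl(1-\frac{\mathrm d^2}{\mathrm dt^2}\Bigr)
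\tau_t\bigl(\cT_K(G,B)\bigr)\ud t .
\end{equation}
The replacement error is a product of two small quantities.

\begin{lemma}[Second-order bias]\label{lem:second}
Let $B=B_R$, with $\eta$ as in Lemma~\ref{lem:recon}. Then
\[
\bigl|\av{\widetilde\cT_K(G,B)}-\av{G[V,B]}\bigr|
\le C\|G\|_{(k+2)}\,\Delta(V)^2 .
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(V)$ and
$\|X\|_\sigma^2=\frac12\av{X^\dagger X+XX^\dagger}$. This norm is invariant
under $\tau_t^*$. Apply \eqref{eq:order} and \eqref{eq:A1} to the
Hilbert--Schmidt norms of $[V,X]\sigma^{1/2}$ and $[V,X^\dagger]\sigma^{1/2}$.
This gives
\begin{equation}\label{eq:B1}
\|[V,X]\|_\sigma\le C\Delta\|X\|_{(k)} .
\end{equation}
The eigenvalues of $\sigma$ satisfy $p^uq^{1-u}\le p+q$ for $0\le u\le1$. The
Cauchy--Schwarz inequality in an eigenbasis therefore gives
\begin{equation}\label{eq:B2}
|\Tr(X\sigma^uX'\sigma^{1-u})|\le2\|X\|_\sigma\|X'\|_\sigma .
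\end{equation}

Put $\Xi_t=\Xi(\tau_tB)$ and $Y_t[G]=\tau^*_tG-\tau_tG$. Note that
$\tau_t\cT_K(G,B)=\cT_K(\tau_tG,\tau_tB)$. By Lemmas~\ref{lem:hyv}
and~\ref{lem:invert}, the error to be bounded is $|\int f\,(e-e'')\ud t|$,
where $e(t)=\Tr(Y_t[G]\,\Xi_t)$.

We first bound the residual. Since $K_*=K-V$ commutes with $\sigma$,
\[
[K_*,\Xi_t]=\Xi([K,\tau_tB])-[V,\tau_tB]\sigma+\sigma[V,\tau_{t-\I}B].
\]
Let $Z$ be any of $\Xi_t$, $\dot\Xi_t$, $\ddot\Xi_t$ and $[K_*,\Xi_t]$. Then
\eqref{eq:hyv}, \eqref{eq:analytic}, \eqref{eq:B1} and \eqref{eq:B2} imply
\begin{equation}\label{eq:B3}
|\Tr(XZ)|\le C\Delta\exp(|t|/8)\,\|X\|_\sigma\qquad\text{for all }X .
\end{equation}

We next bound the other factor. Duhamel's formula reads
$Y_t[G]=-\I\int_0^t\tau^*_{t-u}[V,\tau_uG]\ud u$. By \eqref{eq:B1} and
Lemma~\ref{lem:sub},
\[
\|Y_t[G]\|_\sigma\le C\Delta\exp(|t|/8)\,\|G\|_{(k)} .
\]
With $G_1=\I[K,G]$ and $G_2=\I[K,G_1]$, differentiation gives
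\begin{align*}
\dot Y_t[G]&=Y_t[G_1]-\I\tau_t^*[V,G],\\
\ddot Y_t[G]&=Y_t[G_2]-\I\tau_t^*[V,G_1]+[K_*,\tau_t^*[V,G]].
\end{align*}
By \eqref{eq:A2}, each term except the last has $\sigma$-norm at most
$C\Delta\exp(|t|/8)\|G\|_{(k+2)}$. The last term enters $e''$ only through
\[
\Tr\bigl([K_*,\tau_t^*[V,G]]\,\Xi_t\bigr)
=-\Tr\bigl(\tau_t^*([V,G])\,[K_*,\Xi_t]\bigr),
\]
which \eqref{eq:B3} also controls. Hence
$|e(t)|+|e''(t)|\le C\Delta^2\exp(|t|/4)\|G\|_{(k+2)}$, and \eqref{eq:kernel}
completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:orth}}

Take $\eta$ and $G_{Q,R}$ from Lemma~\ref{lem:recon}, and put
$O=\sum_R\widetilde\cT_K(PG_{Q,R},B_R)$. Lemmas~\ref{lem:recon}
and~\ref{lem:second} give
\[
|\av O-\av{P\,D_QV}|\le C(\Delta(V)^2+h).
\]
It remains to bound and localize $O$. Let $S$ be a neighborhood of $X_j$ of
radius $h^{-C}$ that contains the supports of all the $G_{Q,R}$ and $R$ that
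occur. Put $X=\sum_R\cT_K(PG_{Q,R},B_R)$, so that
$O=\int f(t)(1-\partial_t^2)\tau_tX\ud t$. By \eqref{eq:analytic} and
$k+2\ge3$, we have $\|X\|_{(3)}\le C$ and $\Omega_S(X)\le C$. By
\eqref{eq:A2}, $\tau_tX$ and its first three time derivatives have norm at most
$C$. In particular, $\|O\|\le C$.

Replace $\partial_t^2$ by the central second difference of step $h$, and
restrict the integral to $|t|\le6\log(1/h)$. The first change costs $Ch$ in
norm. The second costs $Ch^{-2}h^3$, by \eqref{eq:kernel}. By
Lemma~\ref{lem:crude}, the resulting operator $O'$ has
$\Omega_S(O')\le h^{-C}$. By \eqref{eq:A3}, $\|O'-\Pi_{S,L}O'\|\le h$ for some
$L\le h^{-C}$, after enlarging $C$. Let $O_{P,Q}(K)$ be the Hermitian part of
$\Pi_{S,L}O'$. \qed

\subsection{Proof of Lemma~\ref{lem:warm}}

Let $(P,Q)$ be a splitting of $P_j$. By \eqref{eq:twirl}, it suffices to show
that $|\av{G[V,R]}|\le\zeta_0$ for all strings $G,R$ supported in $S=X_j$. By
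\eqref{eq:A2} and \eqref{eq:filter}, we can choose $\eta$, depending on
$\zeta_0$, so that $\|[V,R-B_R]\|\le\zeta_0/2$. Apply Lemma~\ref{lem:invert}
with $B=B_R$. We must make $|\int f\,(\Phi-\Phi'')\ud t|$ at most $\zeta_0/2$.

Real-time evolution preserves operator norms. By \eqref{eq:A2} and
\eqref{eq:analytic} at $t=0$, the function $\Phi$ and its first three
derivatives are therefore bounded on $\mathbb R$ by $C_\eta$. Choose $T$ so
that $|t|>T$ contributes at most $\zeta_0/4$ to the integral. For $|t|\le T$
and $0<b\le1$, a second difference gives
\[
|\Phi''(t)|\le4b^{-2}\sup_{|u|\le T+1}|\Phi(u)|+C_\eta b .
\]
It is thus enough to show that this supremum tends to zero as $w\to\infty$,
uniformly in the system.

Put $X_u=\cT_K(\tau_u^*G,\tau_uB_R)$. By Lemma~\ref{lem:hyv},
$\Phi(u)=\Tr((\sigma-\rho_K)X_u)$. For $|u|\le T+1$, Lemma~\ref{lem:crude},
applied to both $K$ and $K_*$, gives $\|X_u\|+\Omega_S(X_u)\le C_{\eta,T}$. If
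$k(2L+1)^d\le w$, then $\Pi_{S,L}X_u$ acts on at most $w$ qubits. It has at
most $4^w$ Pauli coefficients, each bounded by $\|X_u\|$. The hypothesis and
\eqref{eq:A3} now give $|\Phi(u)|\le C_{\eta,T}(2L^{-s}+1/w)$. Choosing first
$L$ and then $w$ large proves the lemma. \qed

\section{Information-theoretic lower bounds}\label{app:lower}

The model $\sum_j\theta_jZ_j$ with $|\theta_j|\le g$ lies in $\Theta_{g,s}$ for
every $s$, and all its $\nu_j$ vanish. Let $m\ge2$, $\varepsilon<g/4$ and
$\delta\le1/4$. After rescaling by $g$, Theorem~31 of Ref.~\cite{DL26} (see
also Ref.~\cite{HKT24}) states that learning this model requires
\[
\Omega\Bigl(\frac{e^{2\beta(g-4\varepsilon)}}{\beta^2\varepsilon^2}
\log\frac m\delta\Bigr)
\]
copies, even with collective measurements. This proves the optimality claims in
the introduction. It also shows that a prefactor depending only on $k$ requires
$\beta g$ to be bounded.

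The role of $\nu_j$ is a classical effect. It is reflected in the restriction
to maximal monomials in Ref.~\cite{KM17}, and a similar star example for
Lindbladians appears in Ref.~\cite{LTW26}. We include a short proof for
completeness.

\begin{proposition}
Consider the terms $Z_0$, $Z_y$ and $Z_0Z_y$ for $1\le y\le\nu$. Let
$\mu=\tanh(\beta g/2)$ and $0<\varepsilon\le g\mu/6$. Estimating the
coefficient of $Z_0$ to error $\varepsilon$ with probability $3/4$, uniformly
over $\Theta_{g,0}$, requires at least $\nu\mu^2/(9\beta^2\varepsilon^2)$
copies.
\end{proposition}

\begin{proof}
Put $a=3\varepsilon/\mu\le g/2$ and $W=\nu^{-1}\sum_{y\ge1}Z_y-\mu$. The
Hamiltonians $H_0=-\frac g2\sum_{y\ge1}Z_y$ and $H_1=H_0+aZ_0W$ have width at
most $g$. Their coefficients of $Z_0$ differ by $3\varepsilon$. Let $\rho_0$
and $\rho_1$ be their Gibbs states. Under $\rho_0$ the spins are independent,
$Z_0$ is uniform, and $W$ has mean zero. Hoeffding's lemma gives
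\[
D(\rho_0\|\rho_1)=\log\Tr\bigl(\rho_0\cosh(\beta aW)\bigr)
\le\frac{\beta^2a^2}{2\nu}.
\]
A successful estimator on $N$ copies distinguishes $\rho_0^{\otimes N}$ from
$\rho_1^{\otimes N}$ with advantage at least $1/2$. Pinsker's inequality then
gives $ND(\rho_0\|\rho_1)\ge1/2$.
\end{proof}

On $\ZZ^d$, place the $\nu$ spins within distance $L$ of spin $0$, where
$a(1+L)^s\le g/2$. Both Hamiltonians then lie in $\Theta_{g,s}$, and $\nu$ can
be of order $\varepsilon^{-d/s}$. At fixed $\beta$ and $g$, such a field
therefore needs $\Omega(\varepsilon^{-2-d/s})$ copies. The rate in
Theorem~\ref{thm:all} cannot hold for all coefficients without a factor that
depends on $\nu_j$.

\end{document}
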